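# Sharp accuracy limits for dual-quaternion learning control with chordal kernels and uniformly sampled attitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the Gaussian Process (GP) pose controller of Yago Nieto, Anahory Simoes, Giribet and Colombo can learn a disturbance. Its kernel is a squared exponential of the sign-invariant chordal distance between quaternions. We consider the exact zero-mean predictor, $N$ noisy samples at independent uniformly distributed attitudes, and a lengthscale confined to a fixed compact interval.

For every nonzero smooth disturbance, the smallest uniform prediction error over the hyperparameters has exact order $(\log N/N)^{3/10}$. The lower bound holds even if the hyperparameters are chosen knowing both the data and the true disturbance. The exponent comes from a resonance between the regularization and the negative eigenvalues of the kernel. It also governs the closed loop. For smooth attitude-dependent disturbances and a large enough fixed position gain, suitable tuning gives an ultimate pose error $O((\log N/N)^{3/10})$. In a constant wind, no deterministic tuning gives a position error $o(N^{-3/10})$.

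A planar example with equispaced headings and fixed hyperparameters shows that learning can also freeze the vehicle near a wrong heading. Along a sequence of sample sizes, this happens with probability tending to one.

## I. Introduction

Autonomous vehicles face winds, currents and sensor faults that are hard to model. A common remedy is to fit a GP to measured residuals and subtract its mean from a nominal feedback law. The tracking guarantee then depends on how fast the error of the fit decreases as data accumulate.

For rigid-body motion, the kernel must treat the quaternions $q$ and $-q$ alike. Building on Lang et al. [2], the authors of [1] insert the sign-invariant chordal distance into a squared exponential. They combine the predictor with a dual-quaternion pose controller, prove an ultimate bound in terms of the uniform model error, and argue that more data can make this error arbitrarily small. Their bound is never below $1$ (Remark 1), so it is natural to ask how far it can be improved.

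Kernels built from a distance on a compact manifold are often not positive definite [3]. The Fourier argument on the circle appears in [4], [5], and Li [6] treats the geodesic Gaussian kernel on every closed manifold that is not simply connected. The chordal kernel fails for the same reason, a corner at the half-turns, and we do not claim this fact as new. Valid kernels on rotations and poses are available [7], [8].

Indefiniteness alone says little about prediction. Feragen and Hauberg [9] give evidence that such kernels can be useful on finite datasets. The usual regression formula survives as a stationary point in a Krein space [10], and Da Costa et al. [11] raise the question of whether such stationary points give good regression rules. Liu et al. [12] obtain rates for a norm-constrained variant. That theory concerns differences of positive definite kernels, and the kernel of [1] is not a difference of continuous ones (Remark 2).

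In this work we find the exact rate for attitudes sampled uniformly on $\mathrm{SO}(3)$ and lengthscales in a fixed compact interval. No choice of hyperparameters gives a uniform error of smaller order than $(\log N/N)^{3/10}$ (Theorem 1). A deterministic choice attains this order (Theorem 2). For deterministic tuning, the exponent $3/10$ is also optimal for the closed-loop position error (Theorem 3). By comparison, a positive definite kernel within $e^{-1/\ell^2}$ of the original one learns polynomial disturbances at rate $N^{-1/2}$, up to logarithms (Remark 4). We know of no earlier matching bounds for this predictor.

Section II sets up the controller and computes the spectrum of the kernel. Section III proves the rates. Section IV gives the planar example, and Section V discusses the scope of the results.

## II. Learning controller in dual quaternions

### A. Nomenclature

| Symbol | Description |
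|---|---|
| $G$ | $\mathrm{SO}(3)$, as unit quaternions modulo sign, with Haar probability measure |
| $\theta(x,x')$ | Rotation angle between $x$ and $x'$, in $[0,\pi]$ |
| $\ell,\ \tau,\ \gamma$ | Lengthscale, regularization, and $\gamma=\tau/N$ |
| $F_X$ | The vector $(F(x_1),\dots,F(x_N))$ |
| $\lVert\cdot\rVert_2,\ \lVert\cdot\rVert_\infty$ | Norms of functions on $G$ |
| $\lvert\cdot\rvert,\ \lVert\cdot\rVert_{\rm Fr}$ | Euclidean and Frobenius norms |
| $r_N$ | The rate $(\log N/N)^{3/10}$ |

Positive constants $c,C$ may change from line to line. They may depend on the kernel family, the disturbance, the noise level and the gains, but not on $N$ or $\tau$. We write w.h.p. for "with probability tending to one as $N\to\infty$".

### B. Error dynamics

The dual-quaternion error consists of an attitude error $\overline{\delta q}=(\delta q,\delta q_0)$ and a position error $\delta p$. With scalar gains $\kappa_\omega,\kappa_v>0$, the learned controller of [1, Thm. 2] gives

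$$\dot{\overline{\delta q}}=\tfrac12\,\overline{\delta q}\circ\big(-\kappa_\omega\operatorname{sgn}(\delta q_0)\,\delta q+\rho_\omega-\mu_\omega,\ 0\big),\qquad \dot{\delta p}=-\kappa_v\,\delta p+\rho_v-\mu_v. \tag{1}$$

Here $\rho_\omega,\rho_v$ are the disturbances, $\mu_\omega,\mu_v$ are their GP estimates, and $\operatorname{sgn}(0)=1$. Solutions are understood in the Carathéodory sense. As in the stability proof of [1], noise enters only through the training data.

*Remark 1:* The bound of [1, Thm. 2] is the maximum of $|\delta q|^2+\frac12|\delta p|^2$ over a sublevel set of $|\delta q_0||\delta q|^2+|\delta p|^2$. That set contains every half-turn with $\delta p=0$. The bound is therefore at least $1$, however accurate the model is.

### C. Kernel and data model

The chordal distance of [1, Sec. III-A] satisfies $d_\pm^2=2-2\cos(\theta/2)$. Up to the signal variance, the kernel of [1] is thus $k(x,x')=f_\ell(\theta(x,x'))$ with

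$$f_\ell(\theta)=\exp\Big(-\frac{1-\cos(\theta/2)}{\ell^2}\Big). \tag{2}$$

Theorems 1 and 2 hold for a larger class.

*Assumption 1:* The lengthscale lies in a fixed interval $I=[\ell_-,\ell_+]$ with $0<\ell_-<\ell_+$. The map $\ell\mapsto f_\ell$ is $C^1$ from $I$ into $C^3[0,\pi]$, with $f_\ell>0$ and $f_\ell'(\pi)<0$.

This includes (2). It also includes the squared exponential, rational quadratic and half-integer Matérn profiles of either the chordal or the geodesic distance.

*Assumption 2:* The inputs $x_1,\dots,x_N$ are independent and Haar distributed. The labels are $y_i=\rho(x_i)+\nu_i$, with $\rho\in C^\infty(G)$. The $\nu_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the inputs, and $\sigma>0$.

Vector disturbances are fitted componentwise, so we usually take $\rho$ scalar. Let $K=(k(x_i,x_j))_{ij}$ and $k_x=(k(x,x_i))_i$. The zero-mean GP predictor is

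$$\mu(x)=k_x\cdot\alpha=w(x)\cdot y,\qquad \alpha=(K+\tau)^{-1}y,\qquad w(x)=(K+\tau)^{-1}k_x. \tag{3}$$

The parameter $\tau\ge0$ is the assumed noise variance divided by the signal variance, so tuning those two amounts to tuning $\tau$. If $K+\tau$ is singular, the controller is undefined and we count its error as infinite.

Let $TF(x)=\int k(x,x')F(x')\,dx'$, and define the sampling error

$$\Gamma_F(x)=\frac1N\sum_i k(x,x_i)F(x_i)-TF(x).$$

Then $(K+\tau)F_X/N=((T+\gamma)F+\Gamma_F)_X$. Taking the inner product with $w(x)$ gives

$$w(x)\cdot\big((T+\gamma)F+\Gamma_F\big)_X=TF(x)+\Gamma_F(x). \tag{4}$$

### D. Spectrum of the kernel

We use the Peter–Weyl decomposition $L^2(G)=\bigoplus_{n\ge0}V_n$, where $\dim V_n=d_n=(2n+1)^2$. For a real orthonormal basis $(\phi_{n,j})_j$ of $V_n$,

$$Z_n(x,x'):=\sum_j\phi_{n,j}(x)\phi_{n,j}(x')=(2n+1)\frac{\sin((n+\frac12)\theta)}{\sin(\theta/2)}.$$

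In particular, $|Z_n|\le Z_n(x,x)=d_n$. The angle $\theta$ has density $\frac2\pi\sin^2(\theta/2)$, and $T$ acts on $V_n$ as a scalar $\lambda_n$. We write $F_n$ for the component of $F$ in $V_n$. If $F$ is smooth, $\|F_n\|_\infty$ decays faster than any power of $n$.

**Lemma 1.** *For every profile $f\in C^3[0,\pi]$,*

$$\lambda_n=\frac{(-1)^nf'(\pi)}{\pi(n+\frac12)^3}+O\big(\|f\|_{C^3}(n+1)^{-4}\big).$$

*Proof:* Put $m=n+\frac12$ and $g=f\sin(\theta/2)$. Then $\pi m\lambda_n=\int_0^\pi g\sin(m\theta)\,d\theta$. We have $g(0)=0$, $\cos m\pi=0$ and $\sin m\pi=(-1)^n$. Three integrations by parts give

$$\pi m\lambda_n=\frac{(-1)^ng'(\pi)}{m^2}-\frac1{m^3}\Big(g''(0)+\int_0^\pi g'''\cos(m\theta)\,d\theta\Big).$$

Finally, $g'(\pi)=f'(\pi)$. $\square$

Set $\beta=-f_\ell'(\pi)/\pi>0$. For large $n$, uniformly in $\ell\in I$,

$$\lambda_n=(-1)^{n+1}\beta\,(n+O(1))^{-3}. \tag{5}$$

Define the *resonant degree* $L=(\beta/\gamma)^{1/3}$. When $L$ is large, an even integer $n$ nearest to $L$ satisfies

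$$|\lambda_n+\gamma|\le C|\lambda_n|/L. \tag{6}$$

*Remark 2:* By (5), $\sum d_n|\lambda_n|=\infty$. Mercer's theorem then shows that $k$ is not a difference of continuous positive definite kernels.

The following heuristic explains the exponent. The predictor multiplies $V_n$ by about $\lambda_n/(\lambda_n+\gamma)$. By (6), it amplifies about $L^2$ noise modes by a factor of at least order $L$. Their uniform size is $L^2\sqrt{\log N/N}$. The bias has order $\gamma\asymp L^{-3}$, as in the saturation effect of ridge regression [13]. The two terms balance at $r_N$.

## III. Optimal learning and tracking rates

We use two standard inequalities [14].

- *Bernstein's inequality.* Consider $N$ independent centered variables with variance at most $v$ and modulus at most $b$. Their mean has modulus at most $\sqrt{2vu/N}+bu/N$ with probability at least $1-2e^{-u}$.
- *Gaussian concentration.* A $\Lambda$-Lipschitz function of $\nu$ has variance at most $\sigma^2\Lambda^2$. It falls $u$ below its mean with probability at most $\exp(-u^2/(2\sigma^2\Lambda^2))$.

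### A. A lower bound for arbitrary hyperparameters

Let $M=\lceil N^{0.14}\rceil$ and $\mathcal J=\{n:N^{0.09}\le n\le M\}$. Put $\Phi_n=(\phi_{n,j}(x_i))_{i,j}$, and let $\Phi=[\Phi_0,\dots,\Phi_M]$, which has $D=O(M^3)$ columns. We identify $V_n$ with $\mathbb R^{d_n}$ through its basis.

Let $Y_n$ be the $n$-th block row of $\Phi^T\Phi-NI_D$. Since $\sum_j\phi_{n,j}^2=d_n$,

$$\mathbb E\|Y_n\|_{\rm Fr}^2\le Nd_nD. \tag{7}$$

Summing over $n$ and using $D^2=o(N)$, we obtain w.h.p.

$$\tfrac N2I_D\preceq\Phi^T\Phi\preceq\tfrac{3N}2I_D. \tag{8}$$

Put $\xi_n=\Phi_n^T\nu\in V_n$. For $a\in\mathbb R^{\mathcal J}$, define

$$g_a=\sum_n a_n\xi_n,\qquad s(a)^2=N\sum_n a_n^2d_n.$$

The next lemma says that no such combination is close to a function of small uniform norm. Its proof follows Milman's concentration and net argument for Dvoretzky's theorem [15].

**Lemma 2.** *There is $c>0$ such that w.h.p., for all $a\neq0$ and all bounded functions $u$,*

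$$\|g_a-u\|_2\le N^{-0.01}s(a)\quad\Longrightarrow\quad\|u\|_\infty\ge c\sqrt{\log N}\,s(a).$$

*Proof:* Condition on inputs satisfying (8), and normalize $s(a)=1$. Let $B=c\sqrt{\log N}$. The $L^2$ distance from $g_a$ to $\{u:\|u\|_\infty\le B\}$ is $U_a=\|(|g_a|-B)_+\|_2$.

By (8), each $g_a(x)$ is a centered Gaussian with variance at least $\sigma^2/2$. For small $c$ and large $N$, it follows that

$$\mathbb E U_a^2\ge\inf_xP(|g_a(x)|>B+1)\ge N^{-0.002}.$$

Also $\|g_a\|_2\le\max_n|a_n|\,|\Phi^T\nu|\le N^{-0.09}|\nu|$, so $U_a$ is an $N^{-0.09}$-Lipschitz function of $\nu$. Gaussian concentration gives $\mathbb EU_a\ge\frac12N^{-0.001}$ and

$$P\big(U_a<\tfrac14N^{-0.001}\big)\le\exp(-c'N^{0.178}).$$

The sphere $s(a)=1$ has an $N^{-2}$-net, in the norm $s$, with at most $(3N^2)^M=\exp(O(N^{0.14}\log N))$ points. Hence w.h.p. $U_a\ge\frac14N^{-0.001}$ on the whole net. Also w.h.p. $|\nu|\le N$, and then $|U_a-U_{a'}|\le Ns(a-a')$. Therefore $U_a>N^{-0.01}$ on the whole sphere. $\square$

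**Theorem 1.** *Under Assumptions 1 and 2, if $\rho\ne0$, there is $c>0$ such that w.h.p.*

$$\inf_{\ell\in I,\ \tau\ge0}\|\mu-\rho\|_\infty\ge c\,r_N.$$

*Proof:* Let $A=\epsilon r_N$, where $\epsilon>0$ is fixed. The constants below do not depend on $\epsilon$, although the threshold on $N$ may. All events used hold w.h.p. and do not depend on $(\ell,\tau)$.

Suppose that some $(\ell,\tau)$ gives $e=\mu-\rho$ with $\|e\|_\infty\le A$. By (3), $\tau\alpha=\nu-e_X$ and $\mu_n=\lambda_n\Phi_n^T\alpha$. Thus

$$\tau(\rho_n+e_n)=\lambda_n\Phi_n^T(\nu-e_X),\qquad |e_X|\le\sqrt N\,A. \tag{9}$$

*Step 1: $\tau$ is not large.* Fix a basis function $\phi$ with $\int\rho\phi\neq0$. W.h.p. $|\phi_X\cdot\nu|\le NA$. The $\phi$-coordinate of (9) gives $\tau\le CNA$.

*Step 2: $\tau$ is not small.* Let $\Psi$ collect the blocks $\Phi_n$ with $M/2\le n\le M$. By (8) and the law of large numbers for Gaussian squares, w.h.p. $|\Psi^T\nu|\ge c\sqrt{NM^3}$. In contrast,

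$$|\Psi^Te_X|\le CNA=o\big(\sqrt{NM^3}\big).$$

On these degrees, $|\lambda_n|\ge cM^{-3}$ and the component of $\rho+e$ has $L^2$ norm at most $2A$. So (9) gives $2A\tau\ge c\sqrt N M^{-3/2}$, that is, $\tau\ge N^{0.59-o(1)}$. Together with Step 1,

$$cA^{-1/3}\le L\le N^{0.41/3+o(1)}. \tag{10}$$

In particular, all integers in $[L/2,2L]$ belong to $\mathcal J$.

*Step 3: the equation for each degree.* For $n\in\mathcal J$, rewrite (9) as

$$(\tau+N\lambda_n)e_n=\lambda_n(\xi_n-\zeta_n),\qquad \zeta_n=\Phi_n^Te_X-Ne_n+\tau\rho_n/\lambda_n. \tag{11}$$

We claim that

$$\|\zeta_n\|_2\le N^{-0.01}\sqrt{Nd_n}\qquad(n\in\mathcal J). \tag{12}$$

Let $k^>=k-\sum_{n\le M}\lambda_nZ_n$, with Gram matrix $K^>$. By Lemma 1,

$$\|k^>(x,\cdot)\|_2^2\le CM^{-3},\qquad \sup|k^>|\le C\log M.$$

Fix $n\le M$ and condition on $x_j$. The vectors $(\phi_{n,m}(x_i))_m\,k^>(x_i,x_j)$, for $i\ne j$, are independent and centered. Including the term $i=j$ and summing over $j$ gives

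$$\mathbb E\|\Phi_n^TK^>\|_{\rm Fr}^2\le Cd_n\big(N^2M^{-3}+N\log^2M\big)\le Cd_nN^2M^{-3}.$$

The same bound holds for $\mathbb E|\Phi_n^TK^>\nu|^2$.

These bounds persist with a supremum over $\ell$ inside the expectation. Indeed, each quantity is the squared norm of a linear function $Q$ of the profile, and

$$\sup_\ell\|Q(f_\ell)\|\le\|Q(f_{\ell_-})\|+\int_I\|Q(\partial_\ell f_\ell)\|\,d\ell.$$

The estimates above apply to $\partial_\ell f_\ell$ by Lemma 1, and Minkowski's inequality gives the assertion.

Now apply Markov's inequality to these bounds and to (7), with a union bound over $n\le M$. W.h.p., for all such $n$ and all $\ell$,

$$\|Y_n\|_{\rm Fr}\le M^2\sqrt{Nd_n\log N},\qquad \|\Phi_n^TK^>\|_{\rm Fr}+|\Phi_n^TK^>\nu|\le \frac NM\sqrt{d_n\log N}.$$

Decompose $e=e_{\le M}+\mu_{>M}-\rho_{>M}$ by degree, and note that $(\mu_{>M})_X=K^>(\nu-e_X)/\tau$. Then

$$\zeta_n=Y_ne_{\le M}+\tau^{-1}\Phi_n^TK^>(\nu-e_X)+O(N^{-1}).$$

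The last term collects the contributions of $\rho_n$ and $\rho_{>M}$, which are negligible because $\rho$ is smooth. Consequently,

$$\frac{\|\zeta_n\|_2}{\sqrt{Nd_n}}\le\sqrt{\log N}\Big(M^2A+\frac{\sqrt N(1+\sqrt NA)}{M\tau}\Big)+O(N^{-1}).$$

The two terms in parentheses are at most $N^{-0.02+o(1)}$ and $N^{-0.03+o(1)}$. This proves (12).

*Step 4: resonance.* For $n\in\mathcal J$ we have $\tau+N\lambda_n\neq0$. Otherwise (11) gives $\xi_n=\zeta_n$, and (12) contradicts Lemma 2 with $u=0$.

Fix a smooth function $\eta$ supported in $[\frac12,2]$ and equal to $1$ near $1$. Put

$$u=\sum_n\eta(n/L)e_n,\qquad a_n=\frac{\eta(n/L)\lambda_n}{\tau+N\lambda_n}.$$

The Appendix shows that $\|u\|_\infty\le CA$. By (11), (12) and orthogonality, $\|g_a-u\|_2\le N^{-0.01}s(a)$. The resonant degree in (6) has $|a_n|\ge cL/N$, so $s(a)\ge cL^2/\sqrt N$. Lemma 2 and (10) now give

$$A\ge cL^2\sqrt{\log N/N}\ge cA^{-2/3}\sqrt{\log N/N}.$$

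Thus $A\ge c\,r_N$ with $c$ independent of $\epsilon$. This is a contradiction for small $\epsilon$. $\square$

*Remark 3:* The infimum is inside the probability. Theorem 1 therefore covers marginal likelihood, cross-validation and every other selection rule with $\ell\in I$. The stability bound of [1] uses the maximum of a model-error bound over a compact set. When that set contains all attitudes, no valid model-error bound can have a maximum of smaller order than $r_N$.

### B. A matching regularization schedule

The lower bound is attained by placing $-\gamma$ in a gap of the spectrum.

**Theorem 2.** *Under Assumptions 1 and 2, fix $\ell\in I$ and suppose that $\rho_n=0$ whenever $\lambda_n=0$. There is a sequence $\tau_N\asymp Nr_N$, depending only on the kernel, such that w.h.p. $K+\tau_N$ is invertible and*

$$\|\mu-\rho\|_\infty\le C\,r_N.$$

Constant disturbances always satisfy the hypothesis, since $\lambda_0>0$. For the kernel (2), each $\lambda_n$ is analytic in $\ell>0$ and $\lambda_n/\lambda_0\to1$ as $\ell\to0$. So for all but countably many $\ell$, no $\lambda_n$ vanishes. For this kernel, the infimum in Theorem 1 thus has exact order $r_N$ for every nonzero smooth $\rho$.

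*Proof:* Let $L_0=\epsilon(N/\log N)^{1/10}$ with $0<\epsilon\le1$. Constants do not depend on $\epsilon$ until we fix it in Step 2.

*Step 1: choice of $\gamma$.* The interval $[\beta(L_0+1)^{-3},\beta L_0^{-3}]$ has length of order $L_0^{-4}$. By (5), only boundedly many of the numbers $-\lambda_n$ lie within distance $L_0^{-4}$ of it. Hence it contains a point $\gamma$ with $|\lambda_n+\gamma|\ge cL_0^{-4}$ for all $n$. Set $\tau_N=N\gamma$, so that $L\in[L_0,L_0+1]$.

Put $m_n=\lambda_n/(\lambda_n+\gamma)$. For large $N$,

$$|m_n|\le\frac{CL^3}{(1+|n-L|)(n+L)^2},\qquad\text{and hence}\qquad \sum_n d_nm_n^2\le CL^4. \tag{13}$$

For bounded $|n-L|$, the first bound follows from the gap. For the other large $n$ it follows from (5). For the finitely many remaining $n$, we have $|m_n|\le2$.

*Step 2: an approximate inverse.* Let $h=\sum_nm_nZ_n$, so that $\|h(\cdot,x')\|_2\le CL^2$. It satisfies

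$$\gamma h(\cdot,x')=k(\cdot,x')-Th(\cdot,x').$$

Since $k$ is bounded and Lipschitz, this identity defines a symmetric continuous version of $h$. Its uniform norm and Lipschitz constant are at most $CL^5$.

Put $\Delta(x,x')=\Gamma_{h(\cdot,x')}(x)$ and $h_x=(h(x,x_i))_i$. Apply Bernstein's inequality with $u=C\log N$ on $N^{-4}$-nets of $G\times G$ and $G$. These nets have polynomial size, and the functions involved have Lipschitz constants $O(N^2)$. We obtain w.h.p.

$$\sup|\Delta|\le CL^2\sqrt{\log N/N},\qquad \sup_x|h_x|^2\le CNL^4. \tag{14}$$

The first bound is at most $C\epsilon^5\gamma$. Fix $\epsilon$ so that it is at most $\gamma/2$.

Let $H$ and $\Delta_X$ be the matrices of $h$ and $\Delta$ on the inputs. The identity for $h$ gives $KH/N=K-\gamma H+\Delta_X$. Therefore

$$(K+\tau)(I_N-H/N)=\tau I_N-\Delta_X.$$

The operator norm of $\Delta_X$ is at most $N\gamma/2=\tau/2$, so $K+\tau$ is invertible. With $\Delta_x=(\Delta(x,x_j))_j$,

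$$w(x)^T=(\gamma h_x-\Delta_x)^T(\tau I_N-\Delta_X)^{-1}.$$

By (14), $\sup_x|w(x)|\le CL^2/\sqrt N$.

*Step 3: noise and bias.* Given the inputs, $w(x)\cdot\nu$ is Gaussian with variance $\sigma^2|w(x)|^2$. The same net argument gives w.h.p.

$$\sup_x|w(x)\cdot\nu|\le CL^2\sqrt{\log N/N}.$$

Let $F=(T+\gamma)^{-1}\rho=\sum_{\lambda_n\ne0}m_n\rho_n/\lambda_n$. By (13), $|m_n|\le C(n+1)$. Since $\rho$ is smooth, $\|F\|_\infty\le C$, and so w.h.p. $\|\Gamma_F\|_\infty\le C\sqrt{\log N/N}$. Identity (4) reads

$$w(x)\cdot\rho_X-\rho(x)=-\gamma F(x)+\Gamma_F(x)-w(x)\cdot(\Gamma_F)_X.$$

Adding the noise term, we conclude that

$$\|\mu-\rho\|_\infty\le C\big(\gamma+L^2\sqrt{\log N/N}\big)\le Cr_N.\qquad\square$$

*Remark 4:* Summing over the two signs of a quaternion gives the standard positive definite kernel

$$k^+(x,x')=2e^{-1/\ell^2}\cosh\big(\langle x,x'\rangle/\ell^2\big).$$

It differs from (2) by at most $e^{-1/\ell^2}$. Its power series gives $0<\lambda_n\le Ce^{-n}$. Take $\gamma=C'N^{-1/2}\log^2N$ with $C'$ large. Then $\|h\|_\infty+\|h(\cdot,x')\|_2^2\le C\log^3N$. Steps 2 and 3 now give error $O(N^{-1/2}\log^2N)$ for every $\rho$ that is a polynomial in the entries of the rotation matrix. The slower rate $r_N$ is thus a property of the kernel, not of the learning problem.

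### C. Tracking error

We now use the kernel (2) and let the disturbances depend on the attitude error $x\in G$. Both datasets satisfy Assumption 2 and are recorded at $\delta p=0$. The pose kernel of [1] is the product of $k$ and a Gaussian in position, whose lengthscale $\ell_p$ is a fixed multiple of $\ell$. Hence

$$\mu_v(x,\delta p)=\chi(\delta p)\,\mu(x),\qquad \chi(p)=e^{-|p|^2/(2\ell_p^2)},$$

where $\mu$ is the componentwise predictor (3) for $\rho_v$.

**Theorem 3.**

*(a) Let the components of $\rho_\omega,\rho_v$ satisfy the hypothesis of Theorem 2, and let $\kappa_v\ge2\|\rho_v\|_\infty/\ell_p$. Use $\tau_N$ in both GPs. Then w.h.p. every solution of (1) satisfies*

$$\limsup_{t\to\infty}\big(|\delta q|+|\delta p|\big)\le C\,r_N.$$

*(b) Let $\rho_v\equiv b\ne0$, and suppose that the attitude is tracked perfectly, $\overline{\delta q}\equiv1$. For every $\epsilon>0$ there are $c_\epsilon>0$ and $N_0$ with the following property. For each $N\ge N_0$ and each deterministic $(\ell,\tau)\in I\times[0,\infty)$, with probability at least $1-\epsilon$ every solution satisfies*

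$$\limsup_{t\to\infty}|\delta p|\ge c_\epsilon N^{-3/10}.$$

*Proof:* (a) By Theorem 2, w.h.p. both model errors at $\delta p=0$ are at most $E=Cr_N<\kappa_\omega$. Where $\delta q_0=0$, equation (1) gives $\dot{\delta q}_0>0$, so this happens only on a null set of times. Almost everywhere,

$$\tfrac{d}{dt}|\delta q_0|\ge\tfrac12|\delta q|\big(\kappa_\omega|\delta q|-E\big).$$

Since $|\delta q|^2=1-\delta q_0^2$, it follows that $\limsup|\delta q|\le E/\kappa_\omega$.

For the position, $1-\chi(p)\le|p|/\ell_p$ gives

$$|\rho_v-\mu_v|\le(1-\chi)|\rho_v|+E\le\tfrac12\kappa_v|\delta p|+E.$$

Hence $\limsup|\delta p|\le2E/\kappa_v$.

(b) Suppose that $\limsup|\delta p|\le r\le1$. Average the position equation over $[0,t]$ and let $t\to\infty$ along a subsequence. This gives $\bar\chi\mu(1)=b-\kappa_v\bar p$, where $|\bar p|\le r$ and $e^{-r^2/(2\ell_p^2)}\le\bar\chi\le1$. Thus $|\mu(1)-b|\le Cr$. It suffices to bound the error of one component with $b\ne0$ from below.

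Write $w=w(1)$. Given the inputs, this error is Gaussian with mean $b(\sum_iw_i-1)$ and standard deviation $\sigma|w|$. Any $W\sim\mathcal N(m,s^2)$ satisfies $P(|W|\le u)\le Cu/\max(|m|,s)$. It is therefore enough to show that, with probability at least $1-\epsilon/2$,

$$\max\Big(|w|,\ \Big|\sum_iw_i-1\Big|\Big)\ge cN^{-3/10}. \tag{15}$$

From here on, constants may depend on $\epsilon$.

For deterministic $F$, conditioning on $x_j$ gives $\mathbb E\,\Gamma_F(x_j)^2\le C\|F\|_2^2/N$. The same bound holds for $\mathbb E\,\Gamma_F(1)^2$. By Markov's inequality, with probability at least $1-\epsilon/2$,

$$|(\Gamma_F)_X|+\sqrt N|\Gamma_F(1)|\le C\|F\|_2,\qquad |((T+\gamma)F)_X|\le C\sqrt N\|(T+\gamma)F\|_2.$$

On this event, (4) gives

$$|TF(1)|\le C|w|\big(\sqrt N\|(T+\gamma)F\|_2+\|F\|_2\big)+CN^{-1/2}\|F\|_2. \tag{16}$$

We choose $F$ according to the size of $\tau$.

*Case $\tau\le N^{3/5}$.* Let $F$ be the sum of $Z_n(1,\cdot)$ over odd $n\in[N^{2/15},2N^{2/15}]$. By (5),

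$$TF(1)\ge c,\qquad \|F\|_2\le CN^{1/5},\qquad \|(T+\gamma)F\|_2\le CN^{-1/5}.$$

So (16) gives $|w|\ge cN^{-3/10}$.

*Case $N^{3/5}<\tau\le N^{7/10}$.* Here $cN^{1/10}\le L\le CN^{2/15}$. Let $F=Z_n(1,\cdot)$, with $n$ as in (6). Then

$$|TF(1)|\ge c/L,\qquad \|F\|_2\le CL,\qquad \|(T+\gamma)F\|_2\le CL^{-3}.$$

Since $L^2=o(\sqrt N)$, (16) gives

$$|w|\ge c\min\big(L^2N^{-1/2},\,L^{-2}\big)\ge cN^{-3/10}.$$

*Case $\tau>N^{7/10}$.* Take $F\equiv1$ in (4). This gives

$$\Big|\sum_iw_i-1\Big|\ge\frac{\gamma-C|w|-CN^{-1/2}}{\lambda_0+\gamma}.$$

Since $\gamma>N^{-3/10}$, either $|w|\ge N^{-3/10}/(4C)$ or the right side is at least $cN^{-3/10}$. This proves (15). $\square$

## IV. A planar example

Theorem 3(a) needs a regularization that grows with $N$. We now keep it fixed, as when the true noise variance is used.

Consider a planar vehicle with heading error $\psi$ and no disturbance. Its GP uses the kernel (2) and pure-noise labels $\nu_j\sim\mathcal N(0,\sigma^2)$, independent of each other, at the headings $2\pi j/N$. Equation (1) becomes

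$$\dot\psi=-\kappa_\omega\sin(\psi/2)-\mu(\psi),\qquad |\psi|<\pi.$$

With $\mu=0$, every solution converges to zero. For this kernel $\beta=e^{-1/\ell^2}/(2\pi\ell^2)$, and we put $R=\sqrt{\beta N/\tau}$.

**Theorem 4.** *Fix $\ell,\tau,\sigma>0$ and an initial heading error $\psi_0\in(-\pi,\pi)$. As $N\to\infty$ through values for which $K+\tau$ is invertible,*

$$P\Big(\sup_{t\ge0}|\psi(t)-\psi_0|\le\frac7R\Big)\ge\exp\Big(-\frac{4\kappa_\omega^2\tau}{\pi^2\sigma^2\beta}\sin^2\frac{\psi_0}2\,\sin^2\frac{\pi R}2\Big)-o(1).$$

*The probability tends to one along a subsequence.*

*Proof:* Integration by parts shows that the Fourier coefficients of the kernel on the circle are $\hat f_n=(-1)^{n+1}\beta n^{-2}+O(n^{-4})$ for $n\neq0$. The circulant matrix $K$ has eigenvalues

$$\Lambda_n=N\sum_j\hat f_{n+jN}=N\hat f_n+O(1/N),\qquad -N/2<n\le N/2.$$

Put $m_n=\Lambda_n/(\Lambda_n+\tau)$. On the grid, $\mu$ is a centered stationary Gaussian process. Its covariance at lag $\vartheta$ is $\sigma^2N^{-1}\sum_nm_n^2\cos n\vartheta$. Let $v_N^2$ be its variance.

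For even $n$ with $R/2\le|n|\le2R$,

$$m_n=\frac{R^2}{R^2-n^2+O(1)}. \tag{17}$$

For all other $n$ and large $N$, we have $|m_n|\le C\min(1,R^2/n^2)$. So the frequencies that are odd or satisfy $\big||n|-R\big|>\sqrt R$ contribute only $O(R^{-1/2})$ to $v_N^2$.

It suffices to prove the bound along subsequences on which $\sin^2(\pi R/2)$ has a limit $S$. Combining (17) with

$$\sum_{n\ \rm even}(R-n)^{-2}=\frac{\pi^2}{4\sin^2(\pi R/2)},$$

we obtain

$$v_N^2\to\frac{\pi^2\sigma^2\beta}{8\tau S}\in(0,\infty].$$

The normalized spectrum therefore concentrates where $|n|/R\to1$, and the correlation at lag $u/R+O(1/N)$ tends to $\cos u$.

Fix $J\ge3$. Let $\psi_j$ be a grid point nearest to $\psi_0+2\pi j/(JR)$, for $1\le|j|\le J$. The values $\mu(\psi_j)/v_N$ converge jointly in law to

$$W_1\cos(2\pi j/J)+W_2\sin(2\pi j/J),$$

where $W_1,W_2$ are independent standard Gaussians. Put $z=\lim\kappa_\omega|\sin(\psi_0/2)|/v_N$.

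If $\sqrt{W_1^2+W_2^2}\,\cos(\pi/J)>z$, then some $j<0$ has limiting value below $-z$, and some $j>0$ has limiting value above $z$. The vector field then points towards $\psi_0$ at a point on each side, within distance $7/R$. The solution can cross neither point.

The lower limit of the trapping probability is thus at least $\exp(-z^2/(2\cos^2(\pi/J)))$. Letting $J\to\infty$ gives the stated bound.

Finally, consecutive values of $R$ differ by $O(1/R)$. So for each large even $n$, some $N$ has $R-n\in[n^{-1/2},2n^{-1/2}]$. Along these $N$, the matrix is invertible by (17), and $S=0$. $\square$

With the true noise variance and signal variance $\sigma_f^2$, we have $\tau/\sigma^2=1/\sigma_f^2$. The worst case of the bound over $N$ then does not depend on the noise level. For example, take $\ell=\sigma_f=\kappa_\omega=1$ and an initial error of $60^\circ$. For all large admissible $N$, the heading stays forever within $O(N^{-1/2})$ of that error with probability at least $0.17$, since $e^{-2e/\pi}\approx0.177$.

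## V. Conclusions and Future Work

For uniformly sampled attitudes and lengthscales in a fixed compact interval, the predictor of [1] has optimal uniform error of order $(\log N/N)^{3/10}$. Under the conditions of Theorem 3, its ultimate tracking bound can be improved to this order, and deterministic tuning cannot improve the exponent. Changing the kernel as in Remark 4 removes the obstruction.

The results are asymptotic, and the constants deteriorate as $\ell_-\to0$. They do not cover lengthscales that shrink with $N$, or the sparse variational predictor used in the simulations of [1]. Nor do they apply when all inputs lie within $90^\circ$ of the identity. In that region, (2) is an ordinary Gaussian kernel on $\mathbb R^4$.

Three questions remain open:

- whether the logarithmic gap in Theorem 3 can be closed;
- whether its lower bound extends to data-driven hyperparameters;
- whether the trapping of Section IV occurs for the full three-dimensional attitude loop.

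## Appendix

### A. Uniform boundedness of the smooth cutoff

We show that $\|\sum_n\eta(n/L)e_n\|_\infty\le C\|e\|_\infty$ for $L\ge1$. The operator has kernel $\Sigma(\theta)/\sin(\theta/2)$, where

$$\Sigma(\theta)=\sum_n\eta(n/L)(2n+1)\sin\big((n+\tfrac12)\theta\big).$$

There are $O(L)$ nonzero coefficients, each of size $O(L)$, and their third differences are $O(L^{-2})$. The trivial estimate and three summations by parts give $|\Sigma(\theta)|\le CL^2(1+L\theta)^{-3}$ on $[0,\pi]$. The $L^1$ norm of the kernel is therefore at most

$$C\int_0^\pi L^2\theta\,(1+L\theta)^{-3}\,d\theta\le C.$$
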